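\documentclass[12pt,peerreview]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\def\Pr{\mathbf{Pr}}
\def\E{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tD}{\tilde{\Delta}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Shortest-Path Bounds for the Joint Age Distribution in Arbitrary Preemptive Memoryless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the joint stationary distribution of the ages of information (AoI) in a finite single-source network with Poisson arrivals, exponential service times and preemption. Nasser, Issa and Abou-Faycal showed that each age is distributed as a shortest-path length with independent exponential weights, and that this identity fails jointly. We prove three joint comparisons, with constants that depend neither on the graph nor on the rates. First, the age vector lies between $Z/2$ and $2Z$ in the multivariate stochastic order, where $Z$ is an explicit vector built from one independent shortest-path problem per dyadic time scale. Both constants are optimal for this $Z$. Second, the age vector is dominated by the shortest-path vector in the supermodular order, a statement which contains the known identity. Third, for nonnegative, nondecreasing, lower semicontinuous submodular costs, the shortest-path vector gives the average cost up to a dilation by $1/(1-\eps)$ and a factor $1/\eps$. This factor is asymptotically sharp as $\eps\to0$. The last two comparisons extend to independent stationary links whose timing does not depend on the packets that they carry.
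\end{abstract}

\section{Introduction}

In a vehicle platoon or a distributed control system, many nodes act on the same status information. Such a system may fail as soon as one node misses its deadline, or only when several nodes are out of date together. Its performance therefore depends on how staleness is distributed across the whole network.

The usual measure of staleness is the age of information (AoI) \cite{KYG}. If the newest update held by node $v$ at time $t$ was generated at time $g_v(t)$, then the age at $v$ is
$$\Delta_v(t)=t-g_v(t)\,.$$
The survey \cite{Survey} describes the extensive literature on this quantity in queues.

For multihop networks with exponential service times, Bedewy \emph{et al.} \cite{BSS} proved that preemption in favor of the newest packet is age-optimal. Yates found the age distribution in line networks \cite{YatesLine} and a recursion for the average age in general networks \cite{YatesGossip}. Nasser, Issa and Abou-Faycal \cite{NIA} then proved that the stationary age at $v$ has the distribution of $\tD_v$, the length of a shortest path to $v$ when the edges carry independent exponential weights. They proved the same for the smallest age in any set of nodes. Maranzatto and Michelen \cite{MM} obtained this first passage percolation identity by time reversal, including a finite-time version, and used it to derive scaling laws.

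The identity does not extend to the vector of all ages \cite[Remark~1]{NIA}. What is known about that vector is mainly recursive. Selen \emph{et al.} \cite{Selen} computed joint distributions for stars and a small ring in discrete time. Recursions for joint moment-generating functions and joint moments appear in \cite[Appendix~B]{NIA} and in the work of Abd-Elmagid and Dhillon \cite{AD1,AD2}; see also \cite{MU}. For a general graph, these recursions run over exponentially many sets of nodes. To our knowledge, no earlier result bounds the joint distribution by shortest paths uniformly over all networks.

In this paper, we give such bounds for every finite preemptive memoryless network with a single source. We determine the joint distribution within a factor of two in the stochastic order, using independent copies of $\tD$ at different time scales. We also show that a single copy of $\tD$ controls monotone supermodular and submodular costs from both sides. This covers, for instance, the probability that some node misses its own deadline. Examples show that a single copy cannot control all monotone costs.

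The supermodular comparison and the submodular bounds do not require memorylessness. They hold for independent stationary links whose timing does not depend on the packets. Earlier work on non-Poisson links includes lines \cite{YatesLine}, trees \cite{KU} and rings \cite{SU}. Non-exponential services that restart upon preemption are not covered here.

Our proofs use no moment-generating functions. Like \cite{MM,KU,SU}, we trace packets backwards in time. We combine this with a replacement of one link at a time in the manner of Lindeberg, the rearrangement inequality of Lorentz and Tchen \cite{Lorentz,Tchen}, and a submodular version of the one-sided maximal inequality \cite{Riesz}.

\section{Main Result}

\begin{Definition}[\cite{NIA}]
A Single-Source Network (SSN) is a finite directed graph $G=(V,E)$ without loops, together with a node $\theta$ that has no incoming edge and from which every node can be reached.
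\end{Definition}

\paragraph{{\bf Model}}
Packets are created at $\theta$ at the points of a Poisson process of rate $\lambda>0$. Every node stores the newest packet that it has seen and keeps sending it on all outgoing edges. A transmission on $e$ takes an exponential time of rate $\mu_e>0$, and is preempted when the sender obtains a newer packet. The arrivals and all service times are independent. We call this the \emph{memoryless model}, and write $\Delta=(\Delta_v)_{v\in V}$ for the stationary vector of ages at a common instant.

As in \cite{NIA}, we add a node $\theta'$ whose timestamp is always the current time, and an edge $(\theta',\theta)$ of rate $\lambda$. The enlarged graph is $(V',E')$.

\paragraph{{\bf Notation}}
Paths have no repeated nodes, and $\mathcal P(u\to v)$ is the set of directed paths from $u$ to $v$. Vectors are compared coordinatewise, and $\vee,\wedge$ denote the coordinatewise maximum and minimum. We write $X\st Y$ if $\Pr[X\in U]\le\Pr[Y\in U]$ for every increasing Borel set $U$. Equivalently, $\E[\phi(X)]\le\E[\phi(Y)]$ for every nonnegative nondecreasing Borel function $\phi$.

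A \emph{cost} is a nondecreasing lower semicontinuous function $\phi:[0,\infty)^k\to[0,\infty)$. Thus $x_n\uparrow x$ implies $\phi(x_n)\uparrow\phi(x)$. Expected costs may be infinite. A function is \emph{supermodular} if
$$\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)\quad\text{for all }x,y\,,$$
and \emph{submodular} if the reverse inequality always holds. The indicator of $\{x_v>d_v\text{ for all }v\}$ is a supermodular cost. The indicator of $\{x_v>d_v\text{ for some }v\}$ is a submodular cost.

Let $S_e\sim\mathrm{Exp}(\mu_e)$, $e\in E'$, be independent, and put
\begin{equation}\label{eq:static}
\tD_v=\min_{P\in\mathcal P(\theta'\to v)}\sum_{e\in P}S_e\,,\qquad v\in V\,.
\end{equation}
Let $\tD^{(j)}$, $j\in\mathbb Z$, be independent copies of the vector $\tD=(\tD_v)_{v\in V}$, and put
\begin{equation}\label{eq:Z}
Z_v=\min\big\{2^j:\ \tD^{(j)}_v\le 2^j\big\}\,.
\end{equation}
The minimum exists almost surely, because $\Pr[\tD_v\le2^j]$ is at most $\lambda2^j$ and tends to $1$ as $j\to\infty$.

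\begin{Theorem}\label{thm:main}
In the memoryless model on any SSN, the following hold.
\begin{itemize}
\item[(a)] We have
\begin{equation}\label{eq:a}
\tfrac12Z\st\Delta\st2Z\qquad\text{and}\qquad\tD\st4\Delta\,.
\end{equation}
\item[(b)] For every supermodular cost $\phi$,
\begin{equation}\label{eq:b}
\E\big[\phi(\tD/4)\big]\le\E[\phi(\Delta)]\le\E\big[\phi(\tD)\big]\,.
\end{equation}
\item[(c)] For every submodular cost $\phi$ and every $0<\eps<1$,
\begin{equation}\label{eq:c}
\E\big[\phi(\tD)\big]\le\E[\phi(\Delta)]\le\frac1\eps\,\E\left[\phi\left(\frac{\tD}{1-\eps}\right)\right].
\end{equation}
\end{itemize}
\end{Theorem}

\begin{Remark}
The indicator of $\{x_v>d\}$ is both supermodular and submodular. Hence \eqref{eq:b} and \eqref{eq:c} give $\Delta_v=\tD_v$ in distribution, which is \cite[Theorem~1]{NIA}. The constants in Theorem~\ref{thm:main}, and the need for a restriction on $\phi$ in the upper bounds, are examined in Section~\ref{sec:examples}.
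\end{Remark}

We prove the upper bound in (b) and all of (c) in a wider setting.

\begin{Definition}
A stationary link is a random nondecreasing right-continuous function $\gamma:\R\to\R$ such that $t-\gamma(t)$ is a nonnegative stationary process.
\end{Definition}

The meaning is that by time $t$ the head of the edge has received what the tail knew at time $\gamma(t)$. For example, suppose that the tail is sampled at times $s_n$ and that sample $n$ arrives at time $s_n+D_n$, where $(s_n,D_n)$ is an almost surely nonempty stationary marked point process. Then $\gamma(t)=\max\{s_n:s_n+D_n\le t\}$ is a stationary link. This includes general stationary arrivals on $(\theta',\theta)$, and back-to-back non-preemptive service with any distribution of finite positive mean.

Given independent stationary links $(\gamma_e)_{e\in E'}$ and a path $P=(e_1,\ldots,e_m)$, let $\gamma_P=\gamma_{e_1}\circ\cdots\circ\gamma_{e_m}$. For the empty path, $\gamma_P$ is the identity. The timestamps and ages are
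\begin{equation}\label{eq:g}
g_v(t)=\max_{P\in\mathcal P(\theta'\to v)}\gamma_P(t)\,,\qquad\Delta_v(t)=t-g_v(t)\,.
\end{equation}
In this setting we define $\tD$ by \eqref{eq:static}, with independent weights $S_e$ distributed as the link ages $-\gamma_e(0)$.

We also allow ages of groups of nodes. A \emph{quorum family} $\Q$ is a nonempty collection of nonempty subsets of $V$. For $x\in[0,\infty)^V$, let
$$x_\Q=\min_{Q\in\Q}\max_{v\in Q}x_v\,.$$
Examples are a single coordinate, the minimum or maximum over a set, and the $r$-th smallest coordinate.

\begin{Theorem}\label{thm:general}
Consider an SSN with independent stationary links, and quorum families $\Q_1,\ldots,\Q_k$. Let $\tilde X=(\tD_{\Q_i})_{i\le k}$, and for $\mathbf t\in\R^k$ let $X(\mathbf t)=(\Delta_{\Q_i}(t_i))_{i\le k}$.
\begin{itemize}
\item[(i)] For every $\mathbf t$, we have $\E[\phi(X(\mathbf t))]\le\E[\phi(\tilde X)]$ whenever $\phi$ is a supermodular cost or a bounded continuous supermodular function. The reverse inequality holds for submodular costs.
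\item[(ii)] For every $\mathbf d\in[0,\infty)^k$, the random sets $\{i:X_i(\mathbf d)>d_i\}$ and $\{i:\tilde X_i>d_i\}$ have the same distribution.
\item[(iii)] For every submodular cost $\phi$ and every $0<\eps<1$,
$$\E[\phi(X(\mathbf 0))]\le\eps^{-1}\,\E\big[\phi\big(\tilde X/(1-\eps)\big)\big]\,.$$
\end{itemize}
\end{Theorem}

Part (i) says that $X(\mathbf t)$ is below $\tilde X$ in the supermodular order. For $k=1$ it gives equality in distribution, and so it contains \cite[Theorem~2]{NIA}. Parts (i) and (ii) together give an exact meaning to the joint distribution of the shortest-path lengths:
\begin{equation}\label{eq:envelope}
\Pr\big[\tD_v>d_v\ \forall v\big]=\max_{(t_v)\in\R^V}\Pr\big[\Delta_v(t_v)>d_v\ \forall v\big]\,.
\end{equation}

\subsection{Description of the age processes}

The memoryless model is a special case of \eqref{eq:g}. Preemption does not change the distribution of a residual exponential service time. We may therefore take the completions on the edges to be independent Poisson processes of rates $\mu_e$, with each completion delivering the current packet of the tail \cite[Section~II-A]{NIA}. We extend these processes to all of $\R$, and let $\gamma_e(t)$ be the last point on $e$ in $(-\infty,t]$. Then $-\gamma_e(0)\sim\mathrm{Exp}(\mu_e)$, and $\gamma_P(t)$ is the latest generation time from which a packet can traverse $P$ by time $t$. A network started at time $t_0$ with arbitrary packets has timestamp $g_v(t)$ at $v$ whenever $g_v(t)>t_0$. Thus $\Delta(0)$ has the stationary distribution.

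We return to general links. The function $g_v$ is nondecreasing and right-continuous. Deleting a cycle from a walk cannot decrease the associated composition, because every $\gamma_e$ is nondecreasing and $\gamma_e(t)\le t$. So \eqref{eq:g} is unchanged if walks are allowed.

Define the \emph{forward delay}
$$\tau_v(s)=\inf\{d\ge0:\ g_v(s+d)\ge s\}\,,$$
and let $g_\Q=\max_{Q\in\Q}\min_{v\in Q}g_v$. Then $\Delta_\Q(t)=t-g_\Q(t)$. By right-continuity, for $d\ge0$,
\begin{equation}\label{eq:dual}
\tau_\Q(s)\le d\iff g_\Q(s+d)\ge s\iff\Delta_\Q(s+d)\le d\,.
\end{equation}
The links are independent and stationary, and these definitions commute with time shifts. Hence the vector processes $\Delta(t)$ and $\tau(s)$ are stationary.

\subsection{Freezing a link and covering by intervals}

To \emph{freeze} the edge $e$ is to replace $\gamma_e$ by the function $t\mapsto t-S_e$, where $S_e$ is independent of everything else. A frozen link is again a stationary link, with the same distribution of link age. When all edges are frozen, $\Delta_v(t)=\tD_v$ for every $v$ and $t$.

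\begin{Lemma}\label{lem:freeze}
Fix an edge $e$, a quorum family $\Q$, times $(t_v)_{v\in V}$ and a level $a\in\R$. Conditionally on all the other links, the probability of the event
\begin{equation}\label{eq:event}
\max_{Q\in\Q}\min_{v\in Q}g_v(t_v)\ge a
\end{equation}
does not change when $e$ is frozen.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:freeze}.
\end{proof}

The next lemma is a form of the Lorentz--Tchen inequality \cite{Lorentz,Tchen}.

\begin{Lemma}\label{lem:LT}
Let $X$ and $Y$ be random vectors in $[0,\infty)^k$ with the same one-dimensional marginals. Suppose that all coordinates of $Y$ are nondecreasing functions of a single real random variable. Then $\E[\phi(X)]\le\E[\phi(Y)]$ if $\phi$ is a supermodular cost or a bounded continuous supermodular function. The reverse inequality holds for submodular costs.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:LT}.
\end{proof}

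The last lemma bounds what a submodular cost can lose when intervals are shortened.

\begin{Lemma}\label{lem:cover}
Let $J_n=[a_n,b_n)\subset[0,T]$ be countably many intervals with marks $y_n\in[0,T]^k$. For $0<\eps<1$, let $J_n'=[a_n,a_n+\eps(b_n-a_n))$. Define the coordinatewise suprema
$$Y(t)=\sup\{y_n:t\in J_n\}\,,\qquad Y'(t)=\sup\{y_n:t\in J_n'\}\,,$$
with $\sup\varnothing=0$. Then, for every submodular cost $\phi$,
$$\int_0^T\phi(Y(t))\,dt\le\frac1\eps\int_0^T\phi(Y'(s))\,ds\,.$$
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Part (i).} Fix an edge $e$ and condition on the other links. Apply Lemma~\ref{lem:freeze} to $\Q_i$, with all times equal to $t_i$ and with every rational $a$. This shows that freezing $e$ preserves the conditional distribution of each coordinate $X_i(\mathbf t)$. After freezing, \eqref{eq:g} shows that every coordinate is a nondecreasing function of $S_e$. By Lemma~\ref{lem:LT}, freezing $e$ cannot decrease the conditional expectation of a supermodular $\phi$, and cannot increase that of a submodular $\phi$.

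The same is then true of the unconditional expectations. The new network still has independent stationary links, so we can freeze the edges one after another. At the end, $X(\mathbf t)=\tilde X$.

\emph{Part (ii).} For $d_v\ge0$, \eqref{eq:dual} gives
$$\{\tau_v(0)\le d_v\ \forall v\}=\Big\{\min_{v\in V}g_v(d_v)\ge0\Big\}\,.$$
By Lemma~\ref{lem:freeze} with $\Q=\{V\}$, freezing an edge preserves the probability of this event. With all edges frozen, the event is $\{\tD_v\le d_v\ \forall v\}$. Therefore
\begin{equation}\label{eq:forward}
\tau(s)=\tD\quad\text{in distribution, as vectors, for every }s\,.
\end{equation}
By \eqref{eq:dual}, $X_i(\mathbf d)>d_i$ if and only if $\tau_{\Q_i}(0)>d_i$. Part (ii) follows.

\emph{Part (iii).} Fix $T>0$ and a realization of the links. Consider all triples $(i,a,b)$ with $a,b$ rational, $0\le a<b\le T$ and $g_{\Q_i}(b)<a$. To each triple attach the interval $[a,b)$, marked by the vector with $b-a$ in coordinate $i$ and zeros elsewhere. Let $Y,Y'$ be as in Lemma~\ref{lem:cover}.

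We first claim that
\begin{equation}\label{eq:Ylow}
Y_i(t)\ge\min\{\Delta_{\Q_i}(t),t\}\quad\text{for }0<t<T\,.
\end{equation}
If the right-hand side is positive, take a rational $a$ with $\max\{g_{\Q_i}(t),0\}<a<t$. By right-continuity there is a rational $b\in(t,T]$ with $g_{\Q_i}(b)<a$. Hence $Y_i(t)\ge t-a$, and letting $a$ decrease gives \eqref{eq:Ylow}.

Next, let $s$ lie in the shortened interval of a triple $(i,a,b)$. Then $g_{\Q_i}(b)<a\le s$, so \eqref{eq:dual} gives $\tau_{\Q_i}(s)>b-s>(1-\eps)(b-a)$. Therefore
\begin{equation}\label{eq:Yup}
Y_i'(s)\le\tau_{\Q_i}(s)/(1-\eps)\,.
\end{equation}

Insert \eqref{eq:Ylow} and \eqref{eq:Yup} into Lemma~\ref{lem:cover} and take expectations. By stationarity and \eqref{eq:forward},
$$\frac1T\int_0^T\E\big[\phi\big(X(\mathbf 0)\wedge(t,\ldots,t)\big)\big]\,dt\le\frac1\eps\,\E\big[\phi\big(\tilde X/(1-\eps)\big)\big]\,.$$
The integrand increases to $\E[\phi(X(\mathbf 0))]$ as $t\to\infty$. Letting $T\to\infty$ completes the proof. \hfill$\blacksquare$

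\subsection{Proof of Theorem~\ref{thm:main}}

Part (c) and the upper bound in (b) follow from Theorem~\ref{thm:general}. The lower bound in (b) follows from (a), which we now prove.

Let $R[s,t]=\{v:g_v(t)\ge s\}$. This set depends only on the Poisson points in $[s,t]$, and almost surely there is no point at a given endpoint. So the sets belonging to a sequence of non-overlapping intervals are independent. By \eqref{eq:dual} and \eqref{eq:forward}, $R[s,t]$ has the distribution of $\{v:\tD_v\le t-s\}$.

Call random sets $(B_j)_{j\in\mathbb Z}$ \emph{admissible} if they are independent and each $B_j$ is distributed as $\{v:\tD_v\le2^j\}$. Any admissible sequence yields a copy of $Z$ through $Z_v=\min\{2^j:v\in B_j\}$. We construct three such sequences.

\emph{Step 1: $\Delta\st2Z$.} The sets $B_j=R[-2^{j+1},-2^j]$ are admissible. If $v\in B_j$, then $g_v(0)\ge-2^{j+1}$. Hence $\Delta(0)\le2Z$ in this coupling.

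\emph{Step 2: $\tD\st2Z$.} The sets $B_j=R[2^j,2^{j+1}]$ are admissible. If $v\in B_j$, then $g_v(2^{j+1})\ge0$, so $\tau_v(0)\le2^{j+1}$. Hence $\tau(0)\le2Z$, and \eqref{eq:forward} applies.

\emph{Step 3: $Z\st2\Delta$.} A service completion carries only one packet, so packets from different time scales use disjoint sets of completions. In the spirit of the van den Berg--Kesten inequality \cite{BK}, we turn this disjointness into independence.

Fix $m\ge1$. Give a timestamp $x$ the \emph{class} $j\in\{-m,\ldots,m\}$ if $2^{j-1}<-x\le2^j$, and the class $*$ if there is no such $j$. There are $L=2m+2$ classes. Independently on each edge $e\in E'$, place a Poisson process of rate $L\mu_e$ on $[-2^m,0]$. Label its points independently and uniformly by classes.

Start all nodes of $V$ with timestamp $-\infty$, and go through the points in chronological order. \emph{Keep} a point on $(u,w)$ if its label equals the class of the timestamp currently at $u$. A kept point delivers this timestamp to $w$, which retains the newer of its two timestamps. Other points have no effect.

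Given the positions of all points and the labels of the earlier ones, each point is kept with probability $1/L$. So, given the positions, the decisions are independent Bernoulli variables with parameter $1/L$. By the thinning theorem, the kept points form independent Poisson processes of rates $\mu_e$. Extend them independently to $\R$. This gives a stationary memoryless network, in which $g_v(0)$ equals the final timestamp of the above run whenever $g_v(0)\ge-2^m$.

For $|j|\le m$, let $B_j$ be the set $R[-2^j,0]$ computed from \emph{all} the points with label $j$, whether kept or not. The points with a given label form Poisson processes of rates $\mu_e$, independently over edges and labels. After we add independent sets for $|j|>m$, the sequence $(B_j)$ is admissible.

Suppose that $g_v(0)$ has class $j\ne*$. The packet at $v$ was generated in $[-2^j,0]$ and reached $v$ through a time-ordered chain of kept points, beginning on $(\theta',\theta)$. At each of these points the tail held the timestamp $g_v(0)$, so each has label $j$. Therefore $v\in B_j$, and
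$$Z_v\le2^j<2\Delta_v(0)\,.$$
For every increasing Borel set $U$, it follows that
$$\Pr[Z\in U]\le\Pr[2\Delta\in U]+\Pr\big[\Delta_v\notin(2^{-m-1},2^m]\text{ for some }v\big]\,.$$
The last term tends to $0$ as $m\to\infty$, which proves Step~3.

Steps 1 and 3 give the first statement of \eqref{eq:a}. Steps 2 and 3 give the second. \hfill$\blacksquare$

\section{Examples}\label{sec:examples}

The networks in this section are all memoryless. They show the limits to improving Theorem~\ref{thm:main}.

\subsection{Star: one copy of $\tD$ does not control all costs}

Fix $C\ge1$. First consider the network $\theta\to v$ with both rates equal to $1$, and the set $D=\{x_\theta\le\delta^2,\ x_v\le\delta\}$, where $0<\delta<1$.

The event $\{\Delta(0)\in D\}$ requires an arrival in $[-\delta^2,0]$. It also requires either a completion in that interval, or both an arrival and a completion in $[-\delta,-\delta^2)$. Hence $\Pr[\Delta\in D]\le2\delta^4$. On the other hand, as $\delta\to0$,
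$$\Pr[C\tD\in D]\ge\Pr\left[S_{\theta'\theta}\le\frac{\delta^2}C,\ S_{\theta v}\le\frac{\delta-\delta^2}C\right]\sim\frac{\delta^3}{C^2}\,.$$
So we can fix $\delta$ and $p$ with $\Pr[\Delta\in D]<p<\Pr[C\tD\in D]$. In particular, $\Delta\st C\tD$ is false.

Now take a star with $N$ branches $\theta\to u_i\to v_i$, with unit service rates and arrival rate $\lambda$. Let $\phi(x)=1$ if fewer than $pN$ of the pairs $(x_{u_i},x_{v_i})$ lie in $D$, and $\phi(x)=0$ otherwise. This is a cost.

If $\theta$ always had age zero, the branches would be independent copies of the two-node network. The law of large numbers would then give $\E[\phi(\Delta)]\to1$ and $\E[\phi(C\tD)]\to0$ as $N\to\infty$. A finite $\lambda$ can only increase $\Delta$, and its effect on $\E[\phi(C\tD)]$ vanishes as $\lambda\to\infty$ with $N$ fixed. Thus there is no constant $C$ such that $\E[\phi(\Delta)]\le C\,\E[\phi(C\tD)]$ for all SSNs and all costs.

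\subsection{Serial cascade: the constants $1/2$ and $2$}

Replace $2^j$ in \eqref{eq:Z} by any strictly increasing sequence $(r_j)_{j\in\mathbb Z}$ with limits $0$ and $\infty$, and the minimum by an infimum. Suppose that $\alpha Z\st\Delta\st\beta Z$ for all SSNs, where $\alpha,\beta>0$.

At the source,
$$e^{-\lambda\beta r_j}=\Pr[\Delta_\theta>\beta r_j]\le\Pr[Z_\theta>r_j]=\exp\Big(-\lambda\sum_{i\le j}r_i\Big)\,.$$
Hence $\sum_{i\le j}r_i\le\beta r_j$.

Next fix $d\in(r_{j-1},r_j)$. Let $v$ be the end of a cascade with $N$ edges in $E'$, all of rate $N/d$. Then $\Delta_v\to d$ in probability as $N\to\infty$. The Chernoff bound gives
$$\Pr[Z_v<r_j]\le\sum_{i<j}\Big(\frac{r_i}d\,e^{1-r_i/d}\Big)^N\,.$$
Each term tends to $0$ and is bounded by the summable quantity $er_i/d$, so the sum tends to $0$. Therefore $\alpha r_j\le d$. Letting $d\downarrow r_{j-1}$ gives $\alpha r_j\le r_{j-1}$.

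For $r_j=2^j$, these two inequalities say that $\alpha\le1/2$ and $\beta\ge2$. For a general sequence they give $\alpha<1$ and $\beta\ge\sum_{i\ge0}\alpha^i$, and so
$$\frac\beta\alpha\ge\frac1{\alpha(1-\alpha)}\ge4\,.$$
No other choice of scales improves on Theorem~\ref{thm:main}(a). The same optimization underlies doubling strategies for online bidding \cite{CK}.

\subsection{Serial cascade: the factor $1/\eps$}

Let $\lambda=1$ and $z>0$, and let $\mathcal C$ be a finite set of nonnegative rationals. Take a cascade with all service rates equal to $N$. For $c\in\mathcal C$, let $v_c$ be the node $\lceil Nc\rceil$ hops after $\theta$. Consider the submodular cost
$$\phi(x)=\mathbf 1\big\{(1-\eps)x_{v_c}>c+z\text{ for some }c\in\mathcal C\big\}\,.$$
As $N\to\infty$, we have $\tD_{v_c}\to c+S_{\theta'\theta}$ and $\Delta_{v_c}(0)\to c+\Delta_\theta(-c)$ in probability. The first limit gives $\E[\phi(\tD/(1-\eps))]\to e^{-z}$.

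Put $b_0=0$, and let $-b_1>-b_2>\cdots$ be the arrival times before $0$. Then $c+\Delta_\theta(-c)=b_{n+1}$ for $c\in(b_n,b_{n+1}]$. Call $n\ge0$ a \emph{success} if $(1-\eps)b_{n+1}>b_n+z$. As $\mathcal C$ increases to all nonnegative rationals, $\lim_N\E[\phi(\Delta)]$ tends to the probability $\pi$ that there is a success.

Given $b_n$, the index $n$ is a success with probability $\exp(-(\eps b_n+z)/(1-\eps))$. The expected number of successes is therefore
$$\nu=e^{-z/(1-\eps)}\Big(1+\int_0^\infty e^{-\eps b/(1-\eps)}\,db\Big)=\frac1\eps\,e^{-z/(1-\eps)}\,.$$
After the first success the Poisson process starts afresh, and the required gaps are longer. So the conditional expected number of later successes is at most $\nu$, which gives $\nu\le\pi(1+\nu)$.

Choose $z=2\ln(1/\eps)$. Then $\nu\le\eps$, and
$$\frac\pi{e^{-z}}\ge\frac{\eps^{2\eps/(1-\eps)}}{\eps(1+\eps)}=\frac{1-o(1)}\eps\quad\text{as }\eps\to0\,.$$
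The factor $1/\eps$ in \eqref{eq:c} is thus asymptotically optimal.

\section{Applications and computational aspects}

\subsection{Age-violation probabilities with individual deadlines}

Give each node $v$ a deadline $d_v\ge0$. For any independent stationary links, Theorem~\ref{thm:general} gives
$$\Pr[\exists v:\tD_v>d_v]\le\Pr[\exists v:\Delta_v>d_v]\le\frac1\eps\Pr[\exists v:\tD_v>(1-\eps)d_v]\,.$$
Unlike a union bound, this loses no factor that grows with $|V|$.

In the memoryless model, we can also treat the event that all deadlines are missed. Let $A_j=\{v:d_v\ge2^j\}$. By independence of the copies in \eqref{eq:Z},
$$\Pr[Z_v>d_v\ \forall v]=\prod_{j:A_j\ne\varnothing}\Pr\Big[\min_{v\in A_j}\tD_v>2^j\Big]\,.$$
Each factor is one of the distributions determined in \cite{NIA}. By \eqref{eq:a}, the product lies between $\Pr[\Delta_v>2d_v\ \forall v]$ and $\Pr[\Delta_v>d_v/2\ \forall v]$.

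\subsection{Averages of functions of several ages}

The following bounds hold for any independent stationary links. Fix weights $w_v\ge0$, and let $\|x\|$ be either $(\sum_vw_vx_v^p)^{1/p}$ with $p\ge1$, or the sum of the $r$ largest numbers $w_vx_v$. These are homogeneous submodular costs. Taking $\eps=1/2$ gives
$$\E\big[\|\tD\|\big]\le\E\big[\|\Delta\|\big]\le4\,\E\big[\|\tD\|\big]\,.$$

The costs $x_ux_v$ and $(\sum_vw_vx_v)^2$ are supermodular, and the marginals of $\Delta$ and $\tD$ agree. When second moments are finite, it follows that for all $s$ and $t$,
$$\mathrm{Cov}\big(\Delta_u(s),\Delta_v(t)\big)\le\mathrm{Cov}\big(\tD_u,\tD_v\big)\,,\qquad\mathrm{Var}\Big(\sum_vw_v\Delta_v\Big)\le\mathrm{Var}\Big(\sum_vw_v\tD_v\Big)\,.$$

\subsection{Monte Carlo simulations}

One run of Dijkstra's algorithm produces a sample of $\tD$, and hence unbiased estimates of all the above bounds that involve $\tD$. In the memoryless model, $k$ runs produce an exact joint sample of any $k$ ages $\Delta_{v_i}(t_i)$. The procedure extends the backward exploration that \cite{MM} uses for a single age.

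Run $i$ computes $g_{v_i}(t_i)$ by Dijkstra's algorithm, starting from $v_i$ with label $t_i$ and moving against the edges. Nodes are settled in decreasing order of label. When $w$ is settled with label $q$, the algorithm queries $\gamma_e(q)$ once for each edge $e$ into $w$. This is correct because $\gamma_e$ is nondecreasing and $\gamma_e(q)\le q$ \cite{Dreyfus}.

An answer $\gamma_e(q)=r$ reveals a point at $r$ and none in $(r,q]$. We store the interval $[r,q]$ for use in later runs. To answer a new query at $q$, let $r^*$ be the largest stored left endpoint on $e$ that is at most $q$. Let $q^*$ be the largest right endpoint stored with it, and put $q^*=-\infty$ if there is no such $r^*$. Draw a fresh $S\sim\mathrm{Exp}(\mu_e)$, and answer
$$\gamma_e(q)=\begin{cases}q-S\,,&\text{if }q-S>q^*\,,\\ r^*\,,&\text{otherwise.}\end{cases}$$

To see that this is exact, we show by induction that, given the answers so far, the points outside the stored intervals form independent Poisson processes. The next query is determined by these answers. If $q\le q^*$, its answer is already known to be $r^*$. Otherwise $(q^*,q]$ is unexplored, and the answer is its last point, or $r^*$ if it is empty. This has the distribution displayed above. Given that answer, the points in the region that is still unexplored are again Poisson.

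There are at most $k|E'|$ queries. With balanced search trees, one sample takes $O(k|E'|\log(k|V'|))$ real operations, whatever the rates.

\section{Conclusion}

Shortest paths describe the ages of a preemptive memoryless network jointly as well as individually. Independent copies at dyadic scales give the joint distribution within a factor of two in the stochastic order. A single copy bounds supermodular and submodular costs from both sides, exactly on one side and up to universal constants on the other.

We do not know whether the constant $4$ in $\tD\st4\Delta$ is optimal. Another open case is a non-exponential service that restarts whenever a newer packet arrives. The timing of such a link depends on its input, so Lemma~\ref{lem:freeze} does not apply.

\appendices

\section{Proof of Lemma~\ref{lem:freeze}}\label{app:freeze}

Write $e=(u,w)$. Let $c_v(t)$, $h(t)$ and $q_v(t)$ be the maxima of $\gamma_P(t)$ over the paths that avoid $e$ and lead from $\theta'$ to $v$, from $\theta'$ to $u$, and from $w$ to $v$, respectively. An empty maximum is $-\infty$. These functions depend only on the other links. The function $h$ is nondecreasing, and it is finite because a path ending at $u$ cannot use $e$.

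Let $H=h\circ\gamma_e$, with $H(\pm\infty)=\pm\infty$. Then
\begin{equation}\label{eq:split}
g_v(t)=\max\{c_v(t),\,H(q_v(t))\}\,.
\end{equation}
Indeed, a path uses $e$ at most once, which gives ``$\le$''. Joining a path to $u$, the edge $e$ and a path from $w$ produces a walk, which gives ``$\ge$''.

Define
$$q=\max_{Q\in\Q}\ \min\{q_v(t_v):\ v\in Q,\ c_v(t_v)<a\}\,,\qquad\min\varnothing=+\infty\,.$$
Since $H$ is nondecreasing, \eqref{eq:split} shows that the event \eqref{eq:event} equals $\{H(q)\ge a\}$. This description holds before and after freezing, with the same $h$ and $q$, both of which are determined by the other links.

If $q=\pm\infty$, the event does not depend on the link $e$. If $q$ is finite, independence and stationarity imply that $\gamma_e(q)$ is conditionally distributed as $q-S_e$. In both cases the conditional probability is unchanged by freezing. \hfill$\blacksquare$

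\section{Proof of Lemma~\ref{lem:LT}}\label{app:LT}

Apply the map $x\mapsto\min\{m,2^{-m}\lfloor2^mx\rfloor\}$ to each coordinate, obtaining vectors $X^m\uparrow X$ and $Y^m\uparrow Y$ with values in a finite grid. Let $\psi$ be any supermodular function on this grid. Among the distributions on the grid with the marginals of $X^m$, consider those that maximize $\E[\psi]$. By compactness, one of them maximizes $\E[(\sum_ix_i)^2]$ within that set.

Suppose that its support contains incomparable points $x$ and $y$. Move a small equal mass from these points to $x\vee y$ and $x\wedge y$. This preserves the marginals, does not decrease $\E[\psi]$, and strictly increases $\E[(\sum_ix_i)^2]$, a contradiction. So the support is totally ordered.

On a totally ordered set, the events $\{x_i\le a_i\}$ are nested. The joint distribution function is then the minimum of the marginal ones, so only one such distribution has the given marginals. The support of $Y^m$ is also totally ordered, and therefore $\E[\psi(X^m)]\le\E[\psi(Y^m)]$.

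Take $\psi=\phi$ in the supermodular case and $\psi=-\phi$ in the submodular case. Then let $m\to\infty$, using monotone convergence for costs and bounded convergence otherwise. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

By monotone convergence, we may assume that there are finitely many intervals. Since $\eps<1$, we may also subtract a constant and assume that $\phi(0)=0$. Number the intervals so that $b_1\ge b_2\ge\cdots$.

Let $\partial_n(x)=\phi(x\vee y_n)-\phi(x)$. This function is nonincreasing. Indeed, for $x\le x'$, submodularity and monotonicity give
$$\phi(x\vee y_n)+\phi(x')\ge\phi(x'\vee y_n)+\phi\big((x\vee y_n)\wedge x'\big)\ge\phi(x'\vee y_n)+\phi(x)\,.$$

Let $Y_{<n}$ and $Y'_{<n}$ be defined like $Y$ and $Y'$, using only the indices below $n$. Adding the marks one at a time gives
\begin{equation}\label{eq:tele}
\int_0^T\phi(Y)=\sum_n\int_{J_n}\partial_n(Y_{<n}(t))\,dt\,,\qquad\int_0^T\phi(Y')=\sum_n\int_{J'_n}\partial_n(Y'_{<n}(s))\,ds\,.
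\end{equation}

For $t\in J_n$, put $s=a_n+\eps(t-a_n)\in J_n'$. If $l<n$ and $s\in J_l'$, then
$$a_l\le s\le t<b_n\le b_l\,,$$
so $t\in J_l$. Hence $Y'_{<n}(s)\le Y_{<n}(t)$, and therefore $\partial_n(Y_{<n}(t))\le\partial_n(Y'_{<n}(s))$. Changing variables from $t$ to $s$ yields
$$\int_{J_n}\partial_n(Y_{<n}(t))\,dt\le\frac1\eps\int_{J'_n}\partial_n(Y'_{<n}(s))\,ds\,.$$
Summing over $n$ and using \eqref{eq:tele} proves the lemma. \hfill$\blacksquare$

\end{document}
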